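\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator{\Prob}{\mathbb{P}}
\DeclareMathOperator{\Expect}{\mathbb{E}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\newcommand{\law}{\stackrel{\mathrm{law}}{\longrightarrow}}

\title{Efficiency of conformalized ridge regression:\\
  a short proof by conditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Burnaev and Vovk showed that, in the Gaussian linear model,
  conformalizing ridge regression moves the ends of the Bayesian prediction
  interval by asymptotically Gaussian amounts of order $n^{-1/2}$.
  Their proof rests on a Bahadur representation for quantiles of residuals.
  We prove the theorem, under the same assumptions and in every dimension,
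  with no such representation and no uniform limit theorem.
  Given the objects, the least squares residuals are independent of the
  estimation error. We may therefore condition on this error being small,
  and then the residuals nearly coincide with the IID noise.
  Chebyshev's inequality and the ordinary central limit theorem do the rest.
\end{abstract}

\section{Introduction}

The subject of this note is the theorem of Burnaev and Vovk
(\cite{BV}, Theorem~1) comparing Bayesian ridge regression with its
conformalized version. The ends of the conformal interval are, in essence,
order statistics of regression residuals. The difficulty is that the residuals
are dependent, since they all contain the same estimation error.
The usual remedy is an expansion of their empirical distribution function
that holds uniformly over the possible values of this error.
In \cite{BV} it leads to a version of Carroll's Bahadur representation
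\cite{Bahadur,Carroll}, whose proof (written out for one attribute) uses
a growing grid, the inequalities of Bernstein and Hoeffding, and the law of
the iterated logarithm. One can obtain the uniformity instead from
stochastic equicontinuity of empirical processes (see, e.g., \cite{Koul}).

We will see that no uniform expansion is needed. In the Gaussian model
the distribution of the least squares residuals is the same whatever the
estimation error is, so it is enough to look at one small ball of errors,
centred at zero. On that ball the residuals are squeezed between two IID
samples. The same squeezing absorbs the ridge penalty and the influence
of the test observation.

Sections~\ref{sec:BRR} and~\ref{sec:CRR} define the two predictors, and
Section~\ref{sec:result} states the theorem. Section~\ref{sec:details} finds
the conformal prediction set explicitly, and Section~\ref{sec:proof} contains
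the conditioning argument. The appendix, which is not used in the proof,
shows that some care about tied residuals is necessary in the statement.

Several ingredients have been used before. Burnaev and Vovk remark, at the end
of their Section~6 and without details, that the independence of the residuals
and the estimator should give a more intuitive proof, though not necessarily
a simpler one. Conditioning on a small value of an independent Gaussian
component is how Billingsley (\cite{Billingsley}, Section~11) passes from
Brownian motion to the Brownian bridge. Monotonicity is used to derive
conditional limit theorems from joint ones by Nerman \cite{Nerman} and
Janson \cite{Janson}. Bounding a linear perturbation of the noise by a multiple
of the norm of the object is standard for residual empirical processes
\cite{Koul}, and our use of Chebyshev's inequality follows Ghosh \cite{Ghosh}.
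The reduction of asymptotic variance caused by estimating parameters is
discussed by Pierce \cite{Pierce}. Related efficiency results for conformal
predictive distributions are in \cite{VSMX}.
No result of these works is assumed below.

\section{Bayesian ridge regression}
\label{sec:BRR}

We mostly keep the notation of \cite{BV}. The label $y_n$ of a test object
$x_n\in\mathbb{R}^p$ is to be predicted from observations
$(x_i,y_i)\in\mathbb{R}^p\times\mathbb{R}$, $i<n$. Let $X$ be the matrix with
rows $x'_1,\ldots,x'_{n-1}$ and let $Y:=(y_1,\ldots,y_{n-1})'$.
Fix $a\ge0$, $\sigma>0$, and a significance level $\epsilon\in(0,1)$, and set
\[
  M:=X'X+aI,\quad
  \hat w:=M^{-1}X'Y,\quad
  \hat y_i:=x'_i\hat w,\quad
  g_i:=x'_iM^{-1}x_n
  \qquad(i\le n).
\]
Write $f$ for the density of $N(0,\sigma^2)$ and $\zeta_\beta$ for its
$\beta$-quantile, and put $\alpha:=1-\epsilon/2$.
\emph{Bayesian ridge regression} (BRR) outputs the interval with ends
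\[
  B_*:=\hat y_n-\sqrt{1+g_n}\,\zeta_\alpha,
  \qquad
  B^*:=\hat y_n+\sqrt{1+g_n}\,\zeta_\alpha.
\]
The case $a=0$ is least squares.

\section{Conformalized ridge regression}
\label{sec:CRR}

Give $x_n$ a postulated label $y$, fit ridge regression with parameter $a$ to
all $n$ observations, and let $r^y_1,\ldots,r^y_n$ be the residuals.
The conformity scores are
\[
  \alpha^y_i:=
  \bigl|\{j\le n\mid r^y_j\ge r^y_i\}\bigr|
  \wedge
  \bigl|\{j\le n\mid r^y_j\le r^y_i\}\bigr|.
\]
The prediction set of \emph{conformalized ridge regression} (CRR) is described
in \cite{BV} in two ways:
\[
  \Gamma:=\{y\mid 2\alpha^y_n>\epsilon n\},
  \qquad
  \Gamma^\circ:=
  \bigl\{y\bigm| |\{i\le n\mid\alpha^y_i\le\alpha^y_n\}|>\epsilon n\bigr\}.
\]
The set $\Gamma$ is the intersection of the upper and lower conformal sets at
level $\epsilon/2$; it is the one analysed in Sections~5--6 of \cite{BV}.
The set $\Gamma^\circ$ is the one defined in Section~3 of that paper.
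The two are identified there, but they can differ at labels $y$ that produce
tied residuals, and so we treat both. Let $C_*$ and $C^*$ be the infimum and
supremum of the prediction set.

\section{Main result}
\label{sec:result}

The assumptions are those of \cite{BV}.
\begin{description}
\item[(A1)] The objects $x_1,x_2,\ldots$ are IID.
\item[(A2)] The matrix $\Sigma:=\Expect(x_1x'_1)$ is finite and invertible.
\item[(A3)] The weight vector $w\in\mathbb{R}^p$ is random and independent
  of the objects.
\item[(A4)] We have $y_i=x'_iw+\xi_i$, where $\xi_1,\xi_2,\ldots$ is an IID
  $N(0,\sigma^2)$ sequence independent of $(w,x_1,x_2,\ldots)$.
\end{description}
Set $\mu:=\Expect x_1$ and, for $\beta\in(0,1)$,
\[
  \tau^2_\beta:=
  \frac{\beta(1-\beta)}{f^2(\zeta_\beta)}-\sigma^2\mu'\Sigma^{-1}\mu.
\]

\begin{theorem}[Burnaev and Vovk]\label{thm:main}
  Suppose (A1)--(A4) hold. Almost surely, for all large $n$, the set $\Gamma$
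  is an interval, and $\Gamma^\circ$ is the same interval with at most finitely
  many points removed. For either set,
  \begin{equation}\label{eq:main}
    \sqrt n\,(B^*-C^*)\law N(0,\tau^2_\alpha),
    \qquad
    \sqrt n\,(B_*-C_*)\law N(0,\tau^2_\alpha).
  \end{equation}
\end{theorem}

The exception of finitely many points cannot be dropped
(Proposition~\ref{prop:ties}). The proof also explains the form of the variance:
$\tau^2_\beta$ is the limiting variance of a sample quantile of the noise
conditional on the estimation error being zero.

By the strong law of large numbers, $X'X/n\to\Sigma$ a.s. Hence $X'X$ and $M$
are a.s.\ invertible for large $n$, and it does not matter how the predictors
are defined before that. We use $O_P$ and $o_P$ for orders of magnitude in
probability and $\|\cdot\|$ for the Euclidean norm.

\section{Further details of CRR}
\label{sec:details}

Let $r_i:=y_i-\hat y_i$ and $V_i:=r_i/(1+g_i)$ for $i<n$, let $V_{(k)}$ be the
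$k$th smallest of the $V_i$, and let $m:=\lfloor\epsilon n/2\rfloor$.
The following formula is from \cite{BV}; a change of variable shortens its
derivation.

\begin{lemma}\label{lem:interval}
  Almost surely, for all large $n$, all $1+g_i$ are positive and
  \[
    \Gamma=
    \bigl[\hat y_n+(1+g_n)V_{(m)},\ \hat y_n+(1+g_n)V_{(n-m)}\bigr].
  \]
  Moreover, $\Gamma^\circ\subseteq\Gamma$ and $\Gamma\setminus\Gamma^\circ$
  is finite.
\end{lemma}

\begin{proof}
  The strong law gives $M/n\to\Sigma$ and $\|x_n\|^2/n\to0$ a.s.
  Hence $\max_{i\le n}\|x_i\|^2/n\to0$ and, for large $n$,
  \begin{equation}\label{eq:leverage}
    \max_{i,j\le n}|x'_iM^{-1}x_j|<1/2.
  \end{equation}
  In particular, $1+g_i>0$. Write the postulated label as
  $y=\hat y_n+(1+g_n)s$. Since
  \[
    (M+x_nx'_n)(\hat w+sM^{-1}x_n)=X'Y+yx_n,
  \]
  the weight vector fitted to all $n$ observations is $\hat w+sM^{-1}x_n$, and so
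  \begin{equation}\label{eq:residuals}
    r^y_n=s,\qquad r^y_i=r_i-sg_i=s+(1+g_i)(V_i-s)\quad(i<n).
  \end{equation}
  Now $y\in\Gamma$ means $\alpha^y_n\ge m+1$, i.e., that at least $m$ of the
  $V_i$ are $\le s$ and at least $m$ are $\ge s$. Once $m\ge1$, this says that
  $V_{(m)}\le s\le V_{(n-m)}$.

  It remains to consider ties. The number of $i$ with
  $\alpha^y_i\le\alpha^y_n$ is at most $2\alpha^y_n$, as each tail contributes
  at most $\alpha^y_n$, and it equals $(2\alpha^y_n)\wedge n$ if the residuals
  are distinct. So $\Gamma^\circ\subseteq\Gamma$, and every
  $y\in\Gamma\setminus\Gamma^\circ$ produces a tie. There are finitely many
  such $y$, because the residuals \eqref{eq:residuals} are distinct affine
  functions of $s$. Indeed, under \eqref{eq:leverage} only $r^y_n$ has slope~1,
  and $r_i\ne r_j$ a.s.\ for $i\ne j$, since $\xi_i$ enters $r_i-r_j$ with
  coefficient $1-(x_i-x_j)'M^{-1}x_i>0$.
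\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

We will show that, for any $\beta\in(0,1)$ and integers $k=k_n=\beta n+O(1)$,
\begin{equation}\label{eq:goal}
  \sqrt n\,(V_{(k)}-\zeta_\beta)\law N(0,\tau^2_\beta).
\end{equation}
This suffices. As $x_n$ is distributed as $x_1$, we have $g_n=O_P(1/n)$,
so by Lemma~\ref{lem:interval} and \eqref{eq:goal} the ends of $\Gamma$ satisfy
\[
  B^*-C^*=\zeta_\alpha-V_{(n-m)}+O_P(1/n),
  \qquad
  B_*-C_*=\zeta_{1-\alpha}-V_{(m)}+O_P(1/n).
\]
Since $\tau^2_{1-\alpha}=\tau^2_\alpha$, we get \eqref{eq:main} for $\Gamma$.
The length of $\Gamma$ tends to $2\zeta_\alpha>0$ in probability, so
$\Gamma^\circ$ has the same infimum and supremum with probability tending to one.

Fix $t\in\mathbb{R}$ and $\delta>0$, and put $\zeta:=\zeta_\beta$,
$s_n:=\zeta+t/\sqrt n$, and $\kappa:=\Expect\|x_1\|$. For a random vector
$u\in\mathbb{R}^{n-1}$ and a constant $c$, define the event
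\[
  A_n(u,c):=
  \bigl\{u_i\le s_n+c\|x_i\|/\sqrt n\text{ for at least $k$ indices }i<n\bigr\}.
\]
By the Cauchy--Schwarz inequality, whenever $u-\tilde u=Xd$ with
$\sqrt n\|d\|\le\delta$,
\begin{equation}\label{eq:squeeze}
  A_n(\tilde u,c-\delta)\ \Longrightarrow\ A_n(u,c)
  \ \Longrightarrow\ A_n(\tilde u,c+\delta).
\end{equation}
With $\xi:=(\xi_1,\ldots,\xi_{n-1})'$, let
\[
  U_n:=\sqrt n\,(X'X)^{-1}X'\xi,
  \qquad
  e:=\xi-XU_n/\sqrt n,
  \qquad
  D_n:=\{\|U_n\|\le\delta\}
\]
(set $U_n:=0$ if $X'X$ is singular). Thus $\tilde w:=w+U_n/\sqrt n$ is the least
squares estimate of $w$, and $e=Y-X\tilde w$ is its vector of residuals.

\subsection*{The noise}

Let
\[
  Z_n:=\frac{1}{f(\zeta)\sqrt n}\sum_{i<n}\bigl(\beta-1_{\{\xi_i\le\zeta\}}\bigr).
\]
Apply the central limit theorem to the IID vectors
$(\beta-1_{\{\xi_i\le\zeta\}},\,x_i\xi_i)$. Since $X'X/n\to\Sigma$ and
$\int_{-\infty}^{\zeta}zf(z)\,dz=-\sigma^2f(\zeta)$, we obtain
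$(Z_n,U_n)\law(Z,U)$, a centred Gaussian vector with
\[
  \var Z=\frac{\beta(1-\beta)}{f^2(\zeta)},
  \qquad
  \var U=\sigma^2\Sigma^{-1},
  \qquad
  \cov(U,Z)=\sigma^2\Sigma^{-1}\mu.
\]
Therefore $W:=Z-\mu'U$ is independent of $U$, and $W\sim N(0,\tau^2_\beta)$.

For each $n$ and $c$ the differences
\[
  \Delta_{n,i}:=
  1_{\{\xi_i\le\zeta+(t+c\|x_i\|)/\sqrt n\}}-1_{\{\xi_i\le\zeta\}}
\]
are IID. As $f$ is bounded and continuous and $\kappa<\infty$, dominated
convergence gives $\sqrt n\Expect\Delta_{n,1}\to f(\zeta)(t+c\kappa)$ and
$\Expect\Delta^2_{n,1}\to0$. By Chebyshev's inequality,
$n^{-1/2}\sum_{i<n}\Delta_{n,i}\to f(\zeta)(t+c\kappa)$ in probability. Hence
\[
  A_n(\xi,c)
  =\Bigl\{\beta(n-1)-f(\zeta)\sqrt n\,Z_n+\sum_{i<n}\Delta_{n,i}\ge k\Bigr\}
  =\{Z_n\le t+c\kappa+o_P(1)\}.
\]
Since $Z$ and $\|U\|$ have continuous distributions, it follows that
\begin{equation}\label{eq:noise}
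  \Prob\bigl(A_n(\xi,c)\cap D_n\bigr)
  \to\Prob\bigl(Z\le t+c\kappa,\ \|U\|\le\delta\bigr).
\end{equation}

\subsection*{The residuals}

Given $X$, the vectors $e$ and $U_n$ are jointly Gaussian and uncorrelated,
so the events $A_n(e,c)$ and $D_n$ are conditionally independent.
For large $n$ the conditional distribution of $U_n$ is
$N(0,\sigma^2n(X'X)^{-1})$, whence
$\Prob(D_n\mid X)\to q:=\Prob(\|U\|\le\delta)>0$ a.s. By bounded convergence,
\begin{equation}\label{eq:independence}
  \Prob\bigl(A_n(e,c)\cap D_n\bigr)=q\Prob\bigl(A_n(e,c)\bigr)+o(1).
\end{equation}

When all $1+g_i$ are positive, $V_{(k)}\le s_n$ is equivalent to $A_n(\rho,0)$,
where $\rho_i:=r_i-s_ng_i$. As $\tilde w-\hat w=aM^{-1}\tilde w$, we have
\begin{equation}\label{eq:rho}
  \rho-e=Xd_n,\qquad\text{where } d_n:=M^{-1}(a\tilde w-s_nx_n)=O_P(1/n).
\end{equation}

\subsection*{Proof proper}

We can apply \eqref{eq:squeeze} to the pair $\rho,e$ with probability tending
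to one, by \eqref{eq:rho}, and to the pair $e,\xi$ on the event $D_n$.
Using also \eqref{eq:independence} and \eqref{eq:noise}, we get
\begin{align*}
  q\Prob(V_{(k)}\le s_n)
  &\le q\Prob\bigl(A_n(e,\delta)\bigr)+o(1)\\
  &=\Prob\bigl(A_n(e,\delta)\cap D_n\bigr)+o(1)\\
  &\le\Prob\bigl(A_n(\xi,2\delta)\cap D_n\bigr)+o(1)\\
  &=\Prob\bigl(W+\mu'U\le t+2\delta\kappa,\ \|U\|\le\delta\bigr)+o(1)\\
  &\le q\Prob(W\le t+3\delta\kappa)+o(1),
\end{align*}
where the last step uses $\|\mu\|\le\kappa$ and the independence of $W$ and $U$.
The same chain through $A_n(e,-\delta)$ and $A_n(\xi,-2\delta)$ holds with the
inequalities reversed, and ends in $q\Prob(W\le t-3\delta\kappa)+o(1)$.
Cancelling $q$,
\begin{align*}
  \Prob(W\le t-3\delta\kappa)
  &\le\liminf_{n\to\infty}\Prob(V_{(k)}\le s_n)\\
  &\le\limsup_{n\to\infty}\Prob(V_{(k)}\le s_n)
  \le\Prob(W\le t+3\delta\kappa).
\end{align*}
Letting $\delta\to0$ gives
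$\Prob(\sqrt n\,(V_{(k)}-\zeta)\le t)\to\Prob(W\le t)$ at every continuity
point $t$. This proves \eqref{eq:goal} and the theorem. \qed

\section{Conclusion}

The proof uses only second moments of the objects, puts no condition on the
distribution of $w$, and is the same for all $p$ and all $a\ge0$.
It owes its brevity to the exact independence behind \eqref{eq:independence},
which is special to Gaussian noise, the setting of the theorem. It does not
yield the almost sure Bahadur representation that \cite{BV} obtains along
the way.

\appendix
\section{Tied residuals}

This appendix shows that the claim in \cite{BV} that the prediction sets are
eventually intervals has to be understood as a claim about $\Gamma$.

\begin{proposition}\label{prop:ties}
  Let $p=a=\sigma=1$, $w=0$, $\epsilon=1/2$, and let the objects be uniform on
  $\{0,1\}$. With positive probability, $\Gamma^\circ$ fails to be an interval
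  for infinitely many $n$.
\end{proposition}

\begin{proof}
  Take $n=4m+2$, so that $\epsilon n=2m+1$, and put
  $\zeta:=\zeta_{3/4}\approx0.67$ and $h:=1/(100m)$. Split the first $4m$
  observations into groups 0 and 1 according to their objects. Let group~1 have
  size $\nu$ and sum of labels $S$, and set $v:=(S+\zeta)/(\nu+2)$ and
  $u_i:=y_i-x_iv$ for $i\le4m$. Call a vector $u\in\mathbb{R}^{4m}$ \emph{good}
  if its entries are distinct, $u_{(m+1)}$ is in group~0, $u_{(m+2)}$ is in
  group~1, and
  \[
    d:=u_{(m+2)}-u_{(m+1)}<h,\qquad u_{(3m+1)}-u_{(3m)}>2h.
  \]

  We first show that $u$ is good with probability bounded away from zero for
  large $m$. Condition on a sequence of objects with $\nu/m\to2$. The IID vector
  $(y_1,\ldots,y_{4m})$ is good with probability tending to a positive limit.
  Indeed, its ranks are independent of its order statistics, and the two
  spacings, multiplied by $m$, converge in law to independent exponential
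  variables (represent uniform spacings as normalized IID exponentials and apply
  the mean value theorem).

  Goodness is invariant under a common shift, so it depends only on the
  deviations from the group means and on the difference $T$ of the two means.
  The deviations are the same for $(y_i)$ and $(u_i)$, and in both cases they
  are independent of $T$. The mean of the $u_i$ over group~1 is
  $(2S/\nu-\zeta)/(\nu+2)$. Hence $\sqrt m\,T$ is Gaussian in both cases, with
  mean tending to $0$ and variance tending to $1$ for $(y_i)$ and to $1/2$ for
  $(u_i)$. On any bounded interval the ratio of the two densities stays bounded
  away from $0$ and $\infty$, so the positive lower limit carries over to $u$.
  Fatou's lemma removes the conditioning.

  Let $G_m$ be the event that $u$ is good, $|v|<0.1$, $u_{(m+1)}<-0.5$, and
  $|u_{(3m)}-\zeta|<0.1$. The last three conditions hold with probability tending
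  to one, so $\liminf_m\Prob(G_m)>0$. Let $E_m$ be the event that $G_m$ occurs,
  $x_{n-1}=x_n=1$, and
  \[
    s:=\zeta+(\nu+2)d-y_{n-1}\in(u_{(3m)},\,u_{(3m)}+h).
  \]
  On $G_m$ the last condition confines $y_{n-1}$ to an interval of length $h$
  inside $(-0.2,0.2)$. Thus $\Prob(E_m\mid\mathcal{F}_m)\ge c\,1_{G_m}/m$ for a
  constant $c>0$, where $\mathcal{F}_m$ is generated by the first $4m$
  observations.

  On $E_m$, postulate the label $y=\hat y_n+(1+g_n)s$. As in the proof of
  Lemma~\ref{lem:interval}, the fitted weight is $(S+y_{n-1}+s)/(\nu+2)=v+d$.
  The residuals are $u_i-x_id$ for $i\le4m$, a number in $(-0.4,0.4)$ for
  $i=n-1$, and $s$ for $i=n$. Exactly $m$ of them exceed $s$ and no other equals
  it, so $\alpha^y_n=m+1$ and $y$ is an interior point of $\Gamma$. The $(m+1)$th
  and $(m+2)$th smallest residuals are tied, and both get the score $m+2$.
  So only $2m+1=\epsilon n$ scores are at most $\alpha^y_n$, and
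  $y\notin\Gamma^\circ$. For large $n$, Lemma~\ref{lem:interval} then shows that
  $\Gamma^\circ$ is not an interval.

  Finally, the ratios $\sum_{m\le L}m^{-1}1_{G_m}\big/\sum_{m\le L}m^{-1}$ lie in
  $[0,1]$, and their expectations have a positive lower limit as $L\to\infty$.
  By the reverse Fatou lemma, $\sum_m1_{G_m}/m=\infty$ with positive probability.
  L\'evy's extension of the Borel--Cantelli lemmas
  (\cite{Williams}, Theorem~12.15) states that, for events
  $E_m\in\mathcal{F}_{m+1}$, infinitely many occur almost surely on
  $\{\sum_m\Prob(E_m\mid\mathcal{F}_m)=\infty\}$. The proposition follows.
\end{proof}

\end{document}
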